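# Minimax Bandit Online Learning on Graphs at Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit node classification with $K$ classes and $d$ Laplacian eigenvectors has been analyzed through regret bounds proportional to $\sqrt T$. The horizon on a graph, however, is at most the number of nodes, and at such horizons these bounds can be loose by polynomial factors. For the linear label model and an arbitrary fixed node order, we show that the minimax regret is
$$\min\Big\{T,\ Kd+\min\big\{d^{1/3}T^{2/3},\ \sqrt{d\min(K,d)\,T}\big\}\Big\}$$
up to a factor $O(\log^3T)$, for all $K$, $d$ and $T$. The upper bound holds with high probability, needs no bound on the weight norm, and is attained in polynomial time. The $T^{2/3}$ regime rests on a new online regression method whose error is the sum of a uniformly small part and a part with small total square. The lower bound holds on unweighted graphs.

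## 1 Introduction

In bandit multiclass classification, the learner is told only whether its prediction was right [Kakade *et al.*, 2008]. Crammer and Gentile [2013] obtained $O(\sqrt T\log T)$ regret when the class probabilities are linear in the features, and Gu and Han [2014] took this feedback model to graphs. Our starting point is Theorem 4 of Yang, Zhao and Gao [2018]. It bounds the regret of their algorithm MOLG-B by $\tilde O(Kd\sqrt T+\|\mathbf U\|_F\sqrt{KdT})$, where $\mathbf U$ is the true weight matrix.

Better bounds follow by treating the problem as a $K$-armed linear bandit in dimension $Kd$. For a node order fixed in advance, layered confidence methods give $\tilde O(\sqrt{KdT})$ [Auer, 2002; Chu *et al.*, 2011; Li *et al.*, 2019]. This is the best earlier bound that we know for this model. Linear bandits whose contexts react to the learner are strictly harder [Jin, 2026]. None of these results uses the fact that exactly one class is correct. That fact is used by Erez *et al.* [2024], whose regret improves only for small finite hypothesis classes, and by Erez *et al.* [2026], who bound sample complexity on i.i.d. data.

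This paper determines the optimal regret for fixed orders at every horizon. Write $\bar K=\min(K,d)$. For $K\le d^2$ there are four regimes, up to logarithmic factors:

| Horizon | Minimax regret |
|---|---|
| $T\le Kd$ | $T$ |
| $Kd\le T\le K^{3/2}d$ | $Kd$ |
| $K^{3/2}d\le T\le \bar K^3d$ | $d^{1/3}T^{2/3}$ |
| $T\ge\bar K^3d$ | $\sqrt{\bar KdT}$ |

For $K>d^2$ the third regime disappears and the second lasts until $T=K^2$. The rate is never larger in order than $\sqrt{KdT}$. It is smaller throughout $Kd\ll T\ll K^3d$, and for all $T\gg Kd$ when $K\gg d$. For example, at $K=d$ and $T=d^{5/2}$ it is $d^2$ instead of $d^{9/4}$, while the MOLG-B bound exceeds $T$.

Our learner first reduces each node to a short list of classes, at total cost $\tilde O(Kd)$. At long horizons it refines the list with confidence intervals. At intermediate horizons it refines the list with a regression method that exploits an $\ell_1$ constraint hidden in the label model.

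**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\mathbf I$ is the identity. Logarithms are natural unless a base is shown. Constants in $O(\cdot)$ are universal, and $\tilde O(\cdot)$ also hides logarithms. We assume $K,T\ge2$ and $d\ge1$.

## 2 Framework of Graph Node Classification

The learner knows a connected undirected graph $G$ on $n$ nodes. Let $\mathcal E$ be the span of its first $d$ Laplacian eigenvectors, which includes the constant functions. Each node $v$ has an unknown label distribution $(p_1(v),\dots,p_K(v))$, and we assume
$$p_i\in\mathcal E\qquad\text{for all } i\in[K].\tag{1}$$
This is the model $p_i(v)=(1+\mathbf u_i^\top\mathbf x_v)/2$ of [Yang *et al.*, 2018], with rank-$d$ spectral features $\mathbf x_v$, written without coordinates.

An arbitrary sequence of distinct nodes $v_1,\dots,v_T$ is fixed in advance. It may depend on $p$, and the learner does not know it. In round $t$ the learner sees $v_t$, predicts $\hat y_t$, and observes $z_t=\mathbb 1\{\hat y_t=y_t\}$, where $y_t\sim p(v_t)$ is drawn independently. The regret against the Bayes classifier is
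$$R_T=\sum_{t=1}^T\Big(\max_ip_i(v_t)-p_{\hat y_t}(v_t)\Big).$$
The minimax regret is
$$\mathfrak R(K,d,T)=\sup_G\ \inf_{\text{learner}}\ \sup_{p,\ v_1,\dots,v_T}\mathbb ER_T.$$

### 2.1 Low Rank Representation

We use two consequences of (1). The first comes from a volumetric spanner [Hazan *et al.*, 2014], computed by local search as in [Bhaskara *et al.*, 2023].

**Lemma 1** *Let $m=2d$. From $\mathcal E$ one can compute in polynomial time vectors $\mathbf c_v\in\mathbb R^m$ such that every model (1) can be written as*
$$p_i(v)=\boldsymbol\theta_i^\top\mathbf c_v,\qquad\|\mathbf c_v\|\le1,\qquad\boldsymbol\theta_i\in[0,1]^m,\qquad\sum_i\|\boldsymbol\theta_i\|_1\le m.\tag{2}$$

*Proof.* Let $\mathbf x_v$ be the rows of an orthonormal basis of $\mathcal E$, so that $\sum_v\mathbf x_v\mathbf x_v^\top=\mathbf I$. Pick $d$ nodes greedily, each farthest from the span of the earlier ones. Each squared distance is at least $1/n$. List each of these nodes twice, and let $\boldsymbol\Sigma$ be the sum of $\mathbf x\mathbf x^\top$ over the list. Then $\det\boldsymbol\Sigma\ge(2/n)^d$, while every list of length $2d$ has determinant at most $2^d$.

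While some $v$ has $\mathbf x_v^\top\boldsymbol\Sigma^{-1}\mathbf x_v>1$, append it. This at least doubles the determinant. The $2d+1$ leverages $\mathbf x^\top\boldsymbol\Sigma^{-1}\mathbf x$ of the new list sum to $d$, so deleting the entry with the smallest one multiplies the determinant by at least $(d+1)/(2d+1)$. The process therefore stops after $O(d^2\log n)$ exchanges, at a list $w_1,\dots,w_m$.

Put $c_{v,j}=\mathbf x_{w_j}^\top\boldsymbol\Sigma^{-1}\mathbf x_v$. Then $\mathbf x_v=\sum_jc_{v,j}\mathbf x_{w_j}$ and $\|\mathbf c_v\|^2=\mathbf x_v^\top\boldsymbol\Sigma^{-1}\mathbf x_v\le1$. Take $\theta_{i,j}=p_i(w_j)$. □

The second is a known property of stochastic matrices; see [Riazanov and Vyalyi, 2017, Theorem 4.3].

**Lemma 2** *The quantity $S=\sum_i\max_vp_i(v)$ is at most $\bar K$.*

*Proof.* Clearly $S\le K$. Let $v^i$ maximize $p_i$. The matrix $(p_j(v^i))_{i,j}$ is stochastic and has rank at most $d$. It has at most $d$ nonzero eigenvalues, each of modulus at most one, and its trace is $S$. □

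## 3 Online Learning on Graphs

Fix $\delta\in(0,1)$, write $\mathbf c_t=\mathbf c_{v_t}$, and set
$$J=\lceil\log_2T\rceil+1,\qquad\beta=\log\frac{9KmT^3}{\delta},\qquad L=\max\Big\{0,\Big\lfloor\tfrac13\log_2\frac{T}{m\beta^4}\Big\rfloor\Big\}.$$
Note that $L\le J\le\min(\beta,T)$.

Algorithm 1 passes a list of classes through a sequence of *layers*. A layer either makes the prediction itself, which ends the round, or returns a sublist. Only the layer that predicts sees the feedback. Confidence layers are defined in Section 3.1 and regression layers in Section 3.3.

**Algorithm 1** Screen and Refine (run with either rule E or rule R)

In round $t$, continue until a prediction has been made:

1. *Screening.* For $h=0,\dots,J-1$, call confidence layer $(h,h)$ on $[K]$. Stop at the first $h$ whose largest estimate exceeds $\frac7{16}2^{-h}$, and let $C$ be the returned list.
2. If there is no such $h$, or if $|C|>4\cdot2^h$, predict class 1.
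3. *Rule E:* for $l=h+1,\dots,J-1$, replace $C$ by the output of confidence layer $(h,l)$ on $C$.
   *Rule R:* for $l=h+1,\dots,L$, replace $C$ by the output of regression layer $l$ on $(C,h)$.
4. Predict the smallest class in $C$.

We use the independence argument of [Auer, 2002] in the following form. Order the screening layers by $h$, followed by the other layers by $l$, so that each round visits layers in increasing order. Give each layer its own random bits and its own independent copy of every label $y_t$. This does not change the law of the run, because the predicting layer and its prediction are determined before any copy of $y_t$ is read. Induction over the layers gives:

> **(I)** The rounds in which a layer is called, and the arguments of those calls, are functions of the randomness of earlier layers only.

### 3.1 Confidence-Based Screening

The weights in Algorithm 2 give every update the same leverage, a device taken from [Zhao *et al.*, 2023].

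**Algorithm 2** Confidence layer $(h,l)$, for $0\le h\le l<J$

*Parameters:* $U=2^{-h}$, $\varepsilon=2^{-l}/16$, $\alpha=\varepsilon^2/(16\beta U)$.
*Initialize:* $\mathbf A_i=(U/m)\mathbf I$ and $\mathbf b_i=\mathbf 0$ for $i\in[K]$.
*When called on $C$ in round $t$:*

1. If some $i\in C$ has $\mathbf c_t^\top\mathbf A_i^{-1}\mathbf c_t>\alpha$, predict the smallest such $i$. With $\omega_t=\alpha/(\mathbf c_t^\top\mathbf A_i^{-1}\mathbf c_t)$, add $\omega_t\mathbf c_t\mathbf c_t^\top$ to $\mathbf A_i$ and $\omega_tz_t\mathbf c_t$ to $\mathbf b_i$.
2. Otherwise compute $\hat p_i=\mathbf c_t^\top\mathbf A_i^{-1}\mathbf b_i$ for $i\in C$, and return $\{i\in C:\hat p_i\ge\max_{k\in C}\hat p_k-2\varepsilon\}$.

**Lemma 3** *Each confidence layer updates each class at most $32m\beta^2U/\varepsilon^2$ times. Moreover, with probability at least $1-2KT^3e^{-\beta}$, every call to a confidence layer has $\max_ip_i(v_t)\le U$, and every estimate it computes has $|\hat p_i-p_i(v_t)|\le\varepsilon$.*

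*Proof.* An update multiplies $\det\mathbf A_i$ by $1+\alpha\ge e^{\alpha/2}$. By the trace bound, the total growth is at most $(1+T/U)^m\le(1+2T^2)^m\le e^{m\beta}$. This proves the count.

Consider an estimate for class $i$ in round $t$. Let $s$ range over the earlier updates of this class in this layer. Put
$$\mathbf g=\mathbf A_i^{-1}\mathbf c_t,\qquad a_s=\omega_s\mathbf g^\top\mathbf c_s,\qquad\xi_s=z_s-p_i(v_s).$$
Then
$$\hat p_i-p_i(v_t)=\sum_sa_s\xi_s-\frac Um\mathbf g^\top\boldsymbol\theta_i.\tag{3}$$
Since $\mathbf g^\top\mathbf A_i\mathbf g\le\alpha$ and $\omega_s\le1$, we have $\sum_sa_s^2\le\alpha$ and $\|\mathbf g\|^2\le\alpha m/U$. Hence the last term of (3) has absolute value at most $\sqrt{U\alpha}\le\varepsilon/4$. The matrix $\mathbf A_i$ only grows, so $\mathbf c_s^\top\mathbf A_i^{-1}\mathbf c_s\le\alpha/\omega_s$. Cauchy–Schwarz then gives $|a_s|\le\alpha$.

Let $\Lambda_s$ be the log moment generating function of a centered Bernoulli variable with parameter $p_i(v_s)$. With $\kappa=4\beta/\varepsilon$, define
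$$F(\mathbf g)=\sum_s\big(\kappa a_s\xi_s-\Lambda_s(\kappa a_s)\big).$$
Condition on the earlier layers. By (I), and because the test in step 1 ignores $\mathbf b_i$, the update times and the $a_s$ are then deterministic. Thus $\mathbb Ee^{F(\pm\mathbf g)}=1$. Markov's inequality and a union bound show that, with the stated probability, $F(\pm\mathbf g)\le2\beta$ for all of the at most $KJ^2T$ estimates.

On this event we use induction over the calls in time order. A call with $h=0$ has $\max_ip_i(v_t)\le U$ trivially. If $h>0$, the node has passed screening layer $h-1$, so $\max_ip_i(v_t)\le(\frac7{16}+\frac1{16})2^{-(h-1)}=U$. In particular $p_i(v_s)\le U$ for all stored updates. We have $\kappa|a_s|\le\varepsilon/(4U)\le1$, and $\Lambda_s(x)\le p_i(v_s)x^2$ for $|x|\le1$. Therefore
$$\Big|\sum_sa_s\xi_s\Big|\le\frac{2\beta}\kappa+\kappa U\alpha=\frac{3\varepsilon}4,$$
and (3) completes the induction. □

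**Lemma 4** *On the event of Lemma 3, the rounds that end in steps 1 and 2 of Algorithm 1 have total regret $O(Km\beta^3)$. In every other round, the screened list $C$ contains all Bayes classes, and $2^{-h}/4<p_i(v_t)\le2^{-h}$ for all $i\in C$.*

*Proof.* Suppose screening stops at $h$, and let $U=2^{-h}$. The estimates have error at most $U/16$, so Bayes classes are retained. Every retained class has $\hat p_i>5U/16$ and hence $p_i(v_t)>U/4$. Probabilities sum to one, so $|C|<4/U$ and the size test in step 2 is never triggered.

If screening does not stop, all class probabilities are at most $2^{-J}\le1/T$. Such rounds cost at most 1 in total. Finally, layer $(h,h)$ predicts $O(Km\beta^22^h)$ times, each time with regret at most $2^{-h}$. Sum over $h$. □

**Theorem 1** *With probability at least $1-\delta$, Algorithm 1 with rule E satisfies*
$$R_T=O\big(Kd\beta^3+\beta\sqrt{dST}\big).$$

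*Proof.* Work on the event of Lemma 3. A layer of accuracy $\varepsilon$ keeps the Bayes classes, and every class it keeps has regret at most $4\varepsilon$. So a round ending in layer $(h,l)$ with $l>h$ costs at most $8\varepsilon$, where $\varepsilon=2^{-l}/16$. A round ending in step 4 costs at most $1/T$.

By Lemma 4, class $i$ enters layer $(h,l)$ with $l>h$ only if $2^{-h}<4\max_vp_i(v)$. These values of $2^{-h}$ sum to at most $8\max_vp_i(v)$. For fixed $l$, the layers $(h,l)$ with $h<l$ therefore predict at most $256m\beta^2S/\varepsilon^2$ times in total.

Split the values of $l$ according to whether $\varepsilon\le\varepsilon_0$. The regret in step 3 is then $O(\varepsilon_0T+m\beta^2S/\varepsilon_0)$. Take $\varepsilon_0=\beta\sqrt{mS/T}$ and add the cost in Lemma 4. □

### 3.2 Online Regression with Two Error Components

By (2), the $K$ weight vectors share an $\ell_1$ budget of only $m$. An ordinary square-loss bound does not exploit this fully, because it adds up small errors over all classes in a list, and the list may be long. We need a method that is charged only for errors above a level $\varepsilon$.

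In this subsection $\mathbf c_1,\dots,\mathbf c_T$ are any deterministic vectors of norm at most one, revealed online, and $\boldsymbol\theta\in[0,1]^m$. The responses $Y_t$ are independent and satisfy
$$\mathbb EY_t=\boldsymbol\theta^\top\mathbf c_t,\qquad\mathbb EY_t^2\le\sigma^2,\qquad0\le Y_t\le\sigma^2/\varepsilon,\tag{4}$$
where $0<\varepsilon\le1\le\sigma$ and $\sigma/\varepsilon\le T/2$. Pad both sequences with zeros to length $N=2^{J-1}$. A *dyadic interval* is a set of integers $(u-\ell,u]$, where $\ell\le N$ is a power of two that divides $u$. Let $\mathcal D$ be the family of dyadic intervals inside $(0,N]$. It has $J$ lengths and fewer than $4T$ members.

The predictor is a slow least-mean-squares (LMS) filter plus a correction for the part of $\boldsymbol\theta$ that the filter has not yet learned. The dense-plus-sparse split is inspired by the offline lava estimator [Chernozhukov *et al.*, 2017]. The constraints on the correction resemble those of the Dantzig selector [Candès and Tao, 2007].

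*The filter.* Let $\eta=\varepsilon^2/(4\beta\sigma^2)$ and $\mathbf Q_t=\mathbf I-\eta\mathbf c_t\mathbf c_t^\top$. Starting from $\mathbf w_1=\mathbf 0$, define
$$\mathbf w_{t+1}=\mathbf Q_t\mathbf w_t+\eta Y_t\mathbf c_t,\qquad r_t=Y_t-\mathbf c_t^\top\mathbf w_t,\qquad\tilde{\mathbf c}_t=\mathbf Q_1\cdots\mathbf Q_{t-1}\mathbf c_t.$$
Let $\mathbf H$ be the strictly lower triangular matrix with entries $H_{ts}=\eta\,\mathbf c_t^\top\mathbf Q_{t-1}\cdots\mathbf Q_{s+1}\mathbf c_s$, and put $\xi_t=Y_t-\mathbb EY_t$. Unrolling $\mathbf w_{t+1}-\boldsymbol\theta=\mathbf Q_t(\mathbf w_t-\boldsymbol\theta)+\eta\xi_t\mathbf c_t$ gives
$$\mathbf c_t^\top(\mathbf w_t-\boldsymbol\theta)=(\mathbf H\boldsymbol\xi)_t-\tilde{\mathbf c}_t^\top\boldsymbol\theta,\qquad r_t-\tilde{\mathbf c}_t^\top\boldsymbol\theta=((\mathbf I-\mathbf H)\boldsymbol\xi)_t.\tag{5}$$

*The correction.* For $I\in\mathcal D$ and $j\in[m]$, set
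$$\mathbf a^{I,j}=(\mathbf I-\mathbf H)^\top\big(\tilde c_{t,j}\mathbb 1\{t\in I\}\big)_{t\le N},\qquad\tau_{I,j}=\Big(4\beta\sum_s(a_s^{I,j})^2(Y_s^2+\sigma^2)\Big)^{1/2}.$$
Both are known at the end of $I$. Let $\mathcal P_u$ be the polytope of all $\boldsymbol\mu\in[0,1]^m$ satisfying
$$\Big|\sum_{t\in I}\tilde c_{t,j}\,(r_t-\tilde{\mathbf c}_t^\top\boldsymbol\mu)\Big|\le\tau_{I,j}\quad\text{for all $j$ and all $I\in\mathcal D$ with }I\subseteq(0,u].\tag{6}$$
Let $\boldsymbol\mu_u$ minimize the shifted entropy
$$\Phi(\boldsymbol\mu)=\sum_j\Big[\big(\mu_j+\tfrac1K\big)\log(1+K\mu_j)-\mu_j\Big]$$
over $\mathcal P_u$, with $\boldsymbol\mu_u=\mathbf 0$ if $\mathcal P_u$ is empty. The prediction in round $t$ is
$$\hat f_t=\mathbf c_t^\top\mathbf w_t+\tilde{\mathbf c}_t^\top\boldsymbol\mu_{t-1}.\tag{7}$$

We first record the deterministic properties of the filter. The last one is the energy bound for LMS of [Hassibi *et al.*, 1996].

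**Lemma 5** *We have $\|\tilde{\mathbf c}_t\|\le1$, $|H_{ts}|\le\eta$, and $\sum_t\tilde c_{t,j}^2\le1/\eta$. Every row and every column of $\mathbf H$ has squared norm at most $\eta$, and $\|\mathbf H\|\le1$.*

*Proof.* Since $\eta\le1$, every $\mathbf x$ satisfies $\eta(\mathbf c_t^\top\mathbf x)^2\le\|\mathbf x\|^2-\|\mathbf Q_t\mathbf x\|^2$. In particular each $\mathbf Q_t$ is a contraction, which gives the first two claims. The next three follow by telescoping this inequality: forward from the $j$th unit vector, backward from $\eta\mathbf c_t$, and forward from $\eta\mathbf c_s$.

For the last claim take any vector $\boldsymbol\zeta$. Put $\mathbf n_1=\mathbf 0$ and $\mathbf n_{t+1}=\mathbf n_t+\eta(\zeta_t-o_t)\mathbf c_t$, where $o_t=\mathbf c_t^\top\mathbf n_t=(\mathbf H\boldsymbol\zeta)_t$. Then
$$\|\mathbf n_{t+1}\|^2-\|\mathbf n_t\|^2\le2\eta(\zeta_t-o_t)o_t+\eta(\zeta_t-o_t)^2=\eta(\zeta_t^2-o_t^2).$$
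Summing gives $\|\mathbf H\boldsymbol\zeta\|\le\|\boldsymbol\zeta\|$. □

We also use a standard Chernoff bound. For independent $X_s\in[0,M]$,
$$\mathbb P\Big(\sum_sX_s>2\sum_s\mathbb EX_s+M\beta\Big)\le e^{-\beta}.\tag{8}$$

**Lemma 6** *Let $\tau=15\sqrt J\beta\sigma^2/\varepsilon$. With probability at least $1-6mT^2e^{-\beta}$:*

*(a) $|(\mathbf H\boldsymbol\xi)_t|\le\varepsilon$ for all $t$;*

*(b) $\boldsymbol\theta\in\mathcal P_N$;*

*(c) $\sum_{I\in\mathcal D}\tau_{I,j}^2\le\tau^2$ for all $j$.*

*Proof.* (a) Take $\kappa=\pm2\beta/\varepsilon$, so that $|\kappa H_{ts}Y_s|\le1/2$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb Ee^{\kappa(\mathbf H\boldsymbol\xi)_t}\le e^{\kappa^2\sigma^2\eta}=e^\beta$. So each round and sign fails with probability at most $e^{-\beta}$.

(b) We use the method of mixtures [de la Peña *et al.*, 2004]. Fix $I,j$ with $\mathbf a=\mathbf a^{I,j}\ne\mathbf 0$; the other case is trivial. By (5), the sum in (6) at $\boldsymbol\mu=\boldsymbol\theta$ equals $X=\sum_sa_s\xi_s$. Put $V=\sigma^2\|\mathbf a\|^2$ and $Z=\sum_sa_s^2(Y_s^2+\sigma^2)$.

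For all real $x$ we have $e^{x-x^2/2}\le(1-x+x^2/2)^{-1}\le1+x+x^2/2$. Applying this to $x=\kappa a_sY_s$ yields $\mathbb Ee^{\kappa X-\kappa^2Z/2}\le1$ for every real $\kappa$. Averaging over $\kappa\sim\mathcal N(0,1/V)$ gives
$$\mathbb E\Big[\sqrt{\tfrac V{V+Z}}\,\exp\tfrac{X^2}{2(V+Z)}\Big]\le1.$$
Here $V+Z\le2Z$ and $(V+Z)/V\le2+\sigma^2/\varepsilon^2\le T^2$. Hence $\mathbb P(X^2>4\beta Z)\le Te^{-\beta}$.

(c) Fix $j$ and let $W_s=\sum_I(a^{I,j}_s)^2$. Since $\|\mathbf I-\mathbf H\|\le2$, we have $\sum_sW_s\le4J/\eta$. Summing over the intervals of one length, Lemma 5 and Cauchy–Schwarz give
$$\sum_I|a_s^{I,j}|\le|\tilde c_{s,j}|+\sum_t|H_{ts}\tilde c_{t,j}|\le2.$$
So $W_s\le4J$. By (8), except with probability $e^{-\beta}$,
$$\sum_sW_s(Y_s^2+\sigma^2)\le\frac{12J\sigma^2}\eta+\frac{4J\beta\sigma^4}{\varepsilon^2}=\frac{52J\beta\sigma^4}{\varepsilon^2}.$$
Multiplying by $4\beta$ proves (c).

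The total failure probability is at most $(2T+4mT^2+m)e^{-\beta}\le6mT^2e^{-\beta}$. □

**Theorem 2** *Assume (4), and let $B=\|\boldsymbol\theta\|_1\log(1+K)+m/K$. With probability at least $1-6mT^2e^{-\beta}$, there are numbers $e_t$ such that*
$$|\hat f_t-\boldsymbol\theta^\top\mathbf c_t|\le\varepsilon+|e_t|\ \text{ for all }t,\qquad\sum_te_t^2\le420\,\beta^4\,\frac{\sigma^2B}\varepsilon.$$

*Proof.* Work on the event of Lemma 6 and put $e_t=\tilde{\mathbf c}_t^\top(\boldsymbol\mu_{t-1}-\boldsymbol\theta)$. The first claim follows from (5), (7) and part (a). For the second, define $\boldsymbol\mu_u=\boldsymbol\theta$ for $u>N$, and let $\psi_{u,j}=\sqrt{\mu_{u,j}+1/K}$. Note that $\boldsymbol\mu_0=\mathbf 0$ and $\Phi(\mathbf 0)=0$. Also $\Phi(\boldsymbol\theta)\le B$, because $\partial_j\Phi=\log(1+K\mu_j)$.

*Step 1: the corrections move little.* The polytopes are nested and contain $\boldsymbol\theta$, so $\boldsymbol\mu_{u'}\in\mathcal P_u$ whenever $u\le N$ and $u\le u'$. First-order optimality of $\boldsymbol\mu_u$, together with $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$, gives
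$$\|\boldsymbol\psi_{u'}-\boldsymbol\psi_u\|^2\le\Phi(\boldsymbol\mu_{u'})-\Phi(\boldsymbol\mu_u).$$
This is trivially true for $u>N$ as well. Hence every family of disjoint intervals $(u,u']$ satisfies
$$\sum\|\boldsymbol\psi_{u'}-\boldsymbol\psi_u\|^2\le B.\tag{9}$$

*Step 2: a maximal inequality.* We follow the Rademacher–Menshov argument. Let $\bar\psi_j=\max_u\psi_{u,j}$, which is attained at some $u<2N$. Such an interval $(0,u]$ is a disjoint union of at most $J$ dyadic intervals. So $(\bar\psi_j-\psi_{0,j})^2$ is at most $J$ times the sum of the squared increments of $\psi_{\cdot,j}$ over all dyadic intervals in $(0,2N]$. Sum over $j$ and apply (9) to each of the $J$ lengths:
$$\|\bar{\boldsymbol\psi}\|\le\sqrt{m/K}+J\sqrt B\le2J\sqrt B.\tag{10}$$

*Step 3: movement after an interval is controlled on that interval.* For $I=(u-\ell,u]\in\mathcal D$, put $\boldsymbol\Delta_I=\boldsymbol\mu_u-\boldsymbol\mu_{u+\ell}$. Both points satisfy the constraints (6) for $I$. Therefore
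$$\sum_{t\in I}(\tilde{\mathbf c}_t^\top\boldsymbol\Delta_I)^2=\sum_j\Delta_{I,j}\sum_{t\in I}\tilde c_{t,j}\,\tilde{\mathbf c}_t^\top\boldsymbol\Delta_I\le2\sum_j\tau_{I,j}|\Delta_{I,j}|\le4\sum_j\tau_{I,j}\,\bar\psi_j\,|\psi_{u,j}-\psi_{u+\ell,j}|.$$
Sum over $I$ and apply Cauchy–Schwarz over the pairs $(I,j)$. For each length $\ell$ the intervals $(u,u+\ell]$ are disjoint, so part (c), (9) and (10) give
$$\sum_{I\in\mathcal D}\sum_{t\in I}(\tilde{\mathbf c}_t^\top\boldsymbol\Delta_I)^2\le4\tau\|\bar{\boldsymbol\psi}\|\sqrt{JB}\le8\tau J^{3/2}B.\tag{11}$$

*Step 4: summation.* Fix $t\le N$ and let $u_k=2^k\lceil t/2^k\rceil$. Then $u_0=t$, $u_J=2N$ and $u_{k+1}\in\{u_k,u_k+2^k\}$. In the sum
$$\boldsymbol\mu_t-\boldsymbol\theta=\sum_{k<J}(\boldsymbol\mu_{u_k}-\boldsymbol\mu_{u_{k+1}}),$$
term $k$ is either zero or $\boldsymbol\Delta_I$, where $I$ is the dyadic interval of length $2^k$ containing $t$. Thus
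$$e_t^2\le(J+1)\Big(\|\boldsymbol\mu_{t-1}-\boldsymbol\mu_t\|^2+\sum_{I\ni t}(\tilde{\mathbf c}_t^\top\boldsymbol\Delta_I)^2\Big).$$
Since $\psi_{u,j}^2\le3/2$, (9) gives $\sum_t\|\boldsymbol\mu_{t-1}-\boldsymbol\mu_t\|^2\le6B$. With (11),
$$\sum_te_t^2\le(J+1)(6+8\tau J^{3/2})B\le28\tau J^{5/2}B\le420\beta^4\sigma^2B/\varepsilon.\qquad\square$$

**Remark.** Each $\boldsymbol\mu_u$ minimizes a smooth, strongly convex function under $O(mT)$ linear constraints. It can be computed deterministically to Euclidean accuracy $1/(KT)$ in polynomial time. The approximation enters only (7), never (6), so it changes each $e_t$ by at most $1/(KT)$. Since $B\ge1/K$, only the constant in Theorem 2 is affected.

### 3.3 Online Learning with Bandit Feedback

Rule R feeds importance-weighted feedback to the predictor of Section 3.2. It may discard a Bayes class, but the resulting loss is charged to the errors $e_t$.

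**Algorithm 3** Regression layer $l$, for $1\le l\le L$

*Parameters:* $\varepsilon=2^{-l}$, $\rho_l=2^{l-L}$, $\sigma^2=4/\rho_l$.
*Initialize:* one copy of predictor (7) for each class.
*When called on $(C,h)$ in round $t$:*

1. For each $i\in C$, give $\mathbf c_t$ to copy $i$ and obtain its prediction $\hat p_i$.
2. Let $q=\rho_l2^{-h}/4$. Select at most one class, each $i\in C$ having probability $q$. If a class is selected, predict it.
3. For each $i\in C$, give copy $i$ the response $z_t/q$ if $i$ was selected, and $0$ otherwise.
4. If no class was selected, return $\{i\in C:\hat p_i\ge\max_{k\in C}\hat p_k-4\varepsilon\}$.

A copy that is not used in a round receives the zero vector and the response zero. Step 2 is well defined because $q|C|\le\rho_l\le1$.

**Theorem 3** *With probability at least $1-\delta$, Algorithm 1 with rule R satisfies*
$$R_T=O\big(Kd\beta^3+\beta^{7/3}d^{1/3}T^{2/3}\big).$$

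*Proof.* If $L=0$, then $T<8m\beta^4$ and the claim follows from $R_T\le T$. Assume $L\ge1$, so that $T\ge8$.

*The good event.* Fix $l$ and condition on all earlier layers, with the event of Lemma 3 holding. By (I), the inputs of each copy are deterministic and its responses are independent over time. When copy $i$ is used, its response has mean $p_i(v_t)$ and second moment at most $2^{-h}/q=\sigma^2$. The response is at most $1/q=2^h\sigma^2\le\sigma^2/\varepsilon$. Also $\sigma/\varepsilon\le2^{L+1}\le2T^{1/3}\le T/2$. So Theorem 2 applies to every copy.

By (2), the values of $B$ sum over the classes to at most $m(1+\log(1+K))\le m\beta$. The errors of layer $l$ therefore satisfy
$$\sum_{t,i}e_{l,t,i}^2=O\big(\beta^5m\,2^l/\rho_l\big)=O(\beta^5m\,2^L).\tag{12}$$
By (8), layer $l$ predicts at most $2\rho_lT+\beta$ times, except with probability $e^{-\beta}$. Over all layers, the total failure probability is at most $(2KT^3+6KmT^3+T)e^{-\beta}\le\delta$.

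*One round.* Suppose layer $l$ turns a list $C$ into $C'$ in round $t$. Define
$$\gamma_{l,t}=\frac1{4\varepsilon}\sum_{i\in C}e_{l,t,i}^2.$$
Since $|e|\le\varepsilon+e^2/(4\varepsilon)$, every estimate on $C$ has error at most $2\varepsilon+\gamma_{l,t}$. Consequently, at node $v_t$,
$$\max_{C'}p_i\ge\max_Cp_i-2\gamma_{l,t},\qquad\min_{C'}p_i\ge\max_Cp_i-8\varepsilon-2\gamma_{l,t}.$$
For the first inequality, note that if the best class of $C$ is removed, then the class with the largest estimate leads it by more than $4\varepsilon$. The second follows directly from the definition of $C'$.

The screened list contains a Bayes class, and all its members have regret at most $2^{-h}$. Let $\Gamma_t$ be the sum of $\gamma_{l,t}$ over the regression layers that return a list in round $t$. Chaining the two inequalities shows that a round ending in regression layer $l$ costs at most $16\cdot2^{-l}+2\Gamma_t$. A round ending in step 4 of Algorithm 1 costs at most $8\cdot2^{-L}+2\Gamma_t$; this includes the case $h\ge L$.

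*Summation.* By (12), these rounds cost at most
$$8T2^{-L}+\sum_{l=1}^L\Big(16\cdot2^{-l}(2\rho_lT+\beta)+O(\beta^5m\,2^{L+l})\Big)=O\big(\beta T2^{-L}+\beta^5m4^L\big).$$
Substitute the value of $L$ and add the cost in Lemma 4. □

**Remark (features revealed online).** The graph need not be known in advance. Suppose $p_i(v_t)=\mathbf u_i^\top\mathbf x_t$, where $\mathbf x_t\in\mathbb R^d$, $\|\mathbf x_t\|\le1$ and $\sum_i\|\mathbf u_i\|\le D$ for a known $D\ge1$. Start the list of Lemma 1 with the unit vectors divided by $D$, and append $\mathbf x_t$ whenever $\mathbf x_t^\top\boldsymbol\Sigma^{-1}\mathbf x_t>1$. Each addition doubles the determinant, so there are at most $d\log_2(1+TD^2)$ of them. Define $\mathbf c_t$ from the current list and pad it with zeros. To remove signs, replace $\mathbf c$ by $(\mathbf c,\mathbf c,-\mathbf c,-\mathbf c)/2$ and $\boldsymbol\theta$ by $(\boldsymbol\theta^+,\boldsymbol\theta^+,\boldsymbol\theta^-,\boldsymbol\theta^-)$. This gives (2), so Theorems 1 and 3 hold with $d$ replaced by $O(d\log(TD))$.

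**Remark (adaptive orders).** Theorem 3 relies on the order being fixed. Rule E also tolerates nodes chosen in response to the learner. For fixed $\mathbf g$, the process $e^{F(\mathbf g)}$ in Lemma 3 is then still a martingale, and $F$ is $2\kappa T$-Lipschitz. Add $m\log(768\sqrt mT^2)$ to the value of $\beta$ used in $\alpha$ and $\kappa$. Ville's inequality on an $\varepsilon/(8T)$-net of the ball $\|\mathbf g\|\le\sqrt m$ again gives $F\le2\beta$ for this larger $\beta$. The rest of the proof is unchanged and gives regret $\tilde O(\min\{T,\,Kd^2+d\sqrt{ST}\})$, which is still below $\tilde O(Kd\sqrt T)$. We claim no optimality in that setting.

## 4 Minimax Lower Bounds

For $k+b-1=d$, let $G_{k,b}$ have node set $[k]\times[b]\times[T+d]$, with an unweighted edge between any two triples that differ in exactly one coordinate. We call the first coordinate $g$ the *group* and the second coordinate $j$ the *block*.

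This graph is a Cartesian product of complete graphs. The functions $f(g)+f'(j)$ form a $d$-dimensional space spanned by Laplacian eigenvectors with eigenvalues in $\{0,k,b\}$. All other eigenvalues are at least $\min(k+b,T+d)>\max(k,b)$. So $\mathcal E$ is exactly this space of additive functions.

**Lemma 7** $\mathfrak R(K,d,T)\ge\frac16\min(T,Kd)$.

*Proof.* On $G_{1,d}$, give each block an independent uniform label, shared by all its nodes. Visit the blocks cyclically, using a new node each time.

Fix a block, the labels of the other blocks, and the learner's random bits. Consider the first $r$ guesses that the learner makes in this block if all of them are declared wrong. With probability at least $1-r/K$ the label is none of these, and then the actual $r$th guess is wrong. So each of the first $\lfloor K/2\rfloor$ visits to a block has expected regret at least $1/2$. There are $\min(T,d\lfloor K/2\rfloor)$ such visits, and $\lfloor K/2\rfloor\ge K/3$. □

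In the next construction, additivity forces a perturbation made for one group to appear in all groups. Nonnegativity then limits its size to order $1/k$, which is the source of the exponent $2/3$.

**Lemma 8** *If $T\ge d$, then $\mathfrak R(K,d,T)\ge\frac1{64}\min\{d^{1/3}T^{2/3},\sqrt{\bar KdT}\}$.*

*Proof.* We use Assouad's hypercube method. Set
$$k=\Big\lfloor\min\Big\{\frac K2,\frac{d+1}2,\Big(\frac Td\Big)^{1/3}\Big\}\Big\rfloor,\qquad b=d+1-k,\qquad r=\Big\lfloor\frac T{kb}\Big\rfloor,\qquad\Delta=\frac1{8\sqrt r}.$$
Then $k\ge1$, $d/2\le b\le d$, $r\ge k^2$ and $\Delta\le1/(8k)$. Also $T'=rkb\ge T/2$. In the first $T'$ rounds, present $r$ distinct nodes from each cell $(g,j)$ of $G_{k,b}$. Later rounds have nonnegative regret and are ignored.

Name $2k$ of the classes $(a,s)$, with $a\in[k]$ and $s=\pm1$, and give the other classes probability zero. For $\chi\in\{\pm1\}^{k\times b}$, let
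$$p_{(a,s)}(g,j)=\frac14\mathbb 1\{a=g\}+\frac1{4k}+s\chi_{aj}\Delta.$$
These functions are additive and nonnegative, and they sum to one. In cell $(g,j)$ the Bayes class is $(g,\chi_{gj})$, and the class $(g,-\chi_{gj})$ costs $2\Delta$. Call every other prediction *foreign*. A foreign prediction costs at least $1/4\ge2\Delta$.

Let $\bar R$ be the expected regret in the first $T'$ rounds under a uniform $\chi$. Suppose, for a contradiction, that $\bar R<\Delta T'/2$. The expected number of foreign predictions is then at most $2\Delta T'$.

Let $P_\chi$ be the law of the first $T'$ rounds, and let $\chi^{aj}$ be $\chi$ with entry $(a,j)$ flipped. The feedback distribution in each round depends on at most one entry of $\chi$. The Bernoulli divergence satisfies $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$, and there are two cases.

- A prediction in the node's own group has success probability in $[1/4,3/4]$. It contributes at most $64\Delta^2/3$.
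- A foreign prediction has success probability zero or in $[1/(8k),1/4]$. It contributes at most $128k\Delta^2/3$.

By the chain rule,
$$\frac1{kb}\sum_{a,j}\mathbb E_\chi\mathrm{KL}(P_\chi\|P_{\chi^{aj}})\le\frac{\Delta^2T'}{kb}\Big(\frac{64}3+\frac{256}3k\Delta\Big)\le32\Delta^2r=\frac12.$$
By Pinsker's and Jensen's inequalities, the corresponding average total variation distance is at most $1/2$.

For a round in cell $(g,j)$, the probabilities of missing the Bayes class under $\chi$ and under $\chi^{gj}$ sum to at least $1-\mathrm{TV}(P_\chi,P_{\chi^{gj}})$. All cells are visited equally often, so the expected number of misses is at least $T'/4$. Hence $\bar R\ge\Delta T'/2$, a contradiction.

We conclude that $\bar R\ge\Delta T'/2=\sqrt{kbT'}/16\ge\sqrt{kdT}/32$. Finally, $k\ge\frac14\min\{\bar K,(T/d)^{1/3}\}$. □

We can now state the main result.

**Theorem 4** *For all $K,T\ge2$ and $d\ge1$, let*
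$$\Psi=\min\Big\{T,\ Kd+\min\big\{d^{1/3}T^{2/3},\ \sqrt{d\min(K,d)\,T}\big\}\Big\}.$$
*Then*
$$\frac{\Psi}{70}\le\mathfrak R(K,d,T)\le O(\Psi\log^3T).$$
*The upper bound is attained on every graph by a learner that runs in time polynomial in $n$, $K$ and $T$.*

*Proof.* If $T\le Kd$, then $\Psi=T$, and the claim follows from Lemma 7 and $R_T\le T$.

Let $T>Kd$. The lower bound follows from Lemmas 7 and 8, because $\max(x/6,y/64)\ge(x+y)/70$. For the upper bound take $\delta=1/T$, so that $\beta=O(\log T)$ and the failure event adds at most 1 to the expected regret. If $T\ge\bar K^3d$, use rule E and apply Theorem 1 with Lemma 2. Otherwise use rule R and apply Theorem 3. □

## 5 Conclusion and Future Work

We determined the minimax regret of bandit node classification under the linear label model, for fixed node orders and every horizon, up to $O(\log^3T)$. The result has three parts: (i) a screening procedure whose cost $\tilde O(Kd)$ is unavoidable; (ii) two polynomial-time refinement rules, one of which attains $\tilde O(d^{1/3}T^{2/3})$ through a new online regression guarantee; and (iii) matching lower bounds on unweighted graphs.

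The work is theoretical, and we have not tested the algorithms on data. Open directions include the exact logarithmic factors, a first-order replacement for the convex programs in rule R, and the intermediate horizons for adaptively chosen nodes.
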